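\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\def\minim{\mathop{\hbox{minimize}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{THE NUMBER OF MEASUREMENTS FOR SPARSE RECOVERY WITH A LARGE APPROXIMATION FACTOR, ATTAINED BY SUPPORT DRIVEN REWEIGHTED $\ell_1$ MINIMIZATION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine to leading order the number $n^*$ of nonadaptive linear measurements needed to recover each signal $x\in\R^N$, with probability at least $1/2$, to within $C$ times its best $k$-term approximation error in $\ell_2$. Let $L=\log(N/k)$. If $L\to\infty$ and $C\to\infty$, at any relative rate, and $k\ge L^3$, then
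$$n^*=(1+o(1))\,\frac{k}{1-C^{-1/L}}.$$
The lower bound holds for all random matrices and all decoders, efficient or not. The upper bound is attained by a Gaussian matrix with randomly scaled columns and a support driven reweighted $\ell_1$ algorithm that solves $O(L)$ linear programs and uses no prior on the signal. In particular, for such matrices reweighting closes the whole gap between $\ell_1$ and $\ell_0$ minimization. For fixed $\eta>0$, bounded $N/k$ and large $k$, it recovers each $k$-sparse signal from $(1+\eta)k$ measurements with high probability, and its approximation factor does not grow with the dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

Compressed sensing asks how many linear measurements are needed to reconstruct a signal that is close to a sparse one \cite{CRT,Donoho}. The answer depends on how stable the reconstruction must be.

Let $x\in\R^N$ and $y=Ax$, where $A$ is a random $n\times N$ matrix. Write $\sigma_k(x)$ for the $\ell_2$ distance from $x$ to the set of $k$-sparse vectors. The usual stability requirement on an estimate $\hat x$ is that, for each $x$,
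\begin{equation}\label{eq:io}
\|\hat x-x\|_2\le C\,\sigma_k(x)
\end{equation}
with good probability \cite{CDD}. We call $C$ the \emph{approximation factor}. If we only ask for exact recovery of a $k$-sparse signal, then $\ell_0$ minimization succeeds with $k+1$ Gaussian measurements, by exhaustive search. Its convex relaxation
$$\minim_{u}\ \|u\|_1\ \text{ subject to }\ Au=y\qquad\text{(BP)}$$
satisfies \eqref{eq:io} with a constant $C$, but uses on the order of $k\log(N/k)$ Gaussian measurements \cite{Woj}. Between these extremes, Price and Woodruff \cite{PW} proved that $n\gtrsim k\log(N/k)/\log C$ is necessary, and gave a scheme that comes within a factor $O(\log^*k)$ of this bound.

Reweighting is a popular attempt to move (BP) towards the $\ell_0$ limit. The weights may be inverse magnitudes, as in Cand\`es, Wakin and Boyd \cite{CWB}, or constant on a support estimate, as in Wang and Yin \cite{WY} and in the support driven algorithm SDRL1 of Mansour and Y{\i}lmaz \cite{MY}. The latter authors showed that one weighted problem improves a support estimate when the signal decays fast enough. They argued that intersecting estimates removes errors, and they left open a proof that the iteration outperforms (BP). Khajehnejad et al.\ \cite{KXAH} proved that one reweighting step raises the recovery threshold slightly for certain amplitude distributions. Xu and Cho \cite{XC} obtained an improvement for signals of constant modulus as well, by using non-isometric matrices.

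The limit $n\approx k$ has been reached stably when the signal has a known distribution and $N/k$ is fixed. Wu and Verd\'u \cite{WV} did so with the Bayes estimator. Donoho, Javanmard and Montanari \cite{DJM}, following Krzakala et al.\ \cite{KMSSZ}, did so with spatial coupling and message passing tuned to the distribution.

In this paper, we find the leading term of the number of measurements for every large $C$, and we show that support driven reweighting attains it. Let $L=\log(N/k)$, with natural logarithms throughout. When $L\to\infty$, $C\to\infty$ and $k\ge L^3$, the least $n$ for which any matrix and decoder achieve \eqref{eq:io} is
\begin{equation}\label{eq:law}
(1+o(1))\,\frac{k}{1-C^{-1/L}}.
\end{equation}
For $C=(N/k)^\gamma$ this is $k/(1-e^{-\gamma})$, which is strictly larger than both the dimension count $k$ and the channel capacity bound $k/\gamma$. To our knowledge the constant was not known for any $\gamma$, even for decoders of unlimited complexity.

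Section \ref{sec:alg} presents the matrix and the algorithm. We scale the columns of a Gaussian matrix at random, so that every signal acquires the kind of decay that \cite{MY} had to assume. Unequal scaling is the idea behind \cite{XC} and behind power allocation for sparse superposition codes \cite{JB}. Our contribution on this side is a scaling law that works for unknown real amplitudes, and an analysis of the full iteration that loses no constant. Section \ref{sec:theory} states and proves the results, including the matching lower bound. Section \ref{sec:num} compares \eqref{eq:law} with other bounds and discusses its limitations.

\section{Iterative reweighted $\ell_1$ minimization}\label{sec:alg}

We first recall SDRL1 and then describe the variant that we analyze.

\subsection{The SDRL1 algorithm}
SDRL1 \cite{MY} alternates between solving a weighted $\ell_1$ problem and taking the largest entries of the solution as a support estimate. It is designed to give a reduced weight to this estimate, and weight zero to its intersection with the preceding one. Two mechanisms are therefore at work: a new solution proposes indices, and a later solution has to confirm them. We keep both, use only the weights $0$ and $1$, and fix the sizes of the estimates in advance.

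\subsection{Support driven reweighting with scaled columns}
Fix $\eta\in(0,1)$ and $n>k$. Let $G\in\R^{n\times N}$ and $G'\in\R^{\lceil\sqrt k\rceil\times N}$ have standard normal entries, and let $U_1,\dots,U_N$ be uniform on $[0,1]$, all independent. Put
\begin{equation}\label{eq:scale}
d_i=\Big(1-\frac kn\,U_i\Big)^{(1+\eta)L},\qquad D=\mathrm{diag}(d_1,\dots,d_N).
\end{equation}
The measurements are $y=GDx$ and $y'=G'x$. The algorithm estimates $z=Dx$. For a support estimate $T$ with $|T|<n$, let $u(T)$ be the solution of
$$\minim_{u}\ \|u_{T^c}\|_1\ \text{ subject to }\ Gu=y.\qquad\text{(w-BP)}$$
It is almost surely unique, because the columns of $G$ are in general position.

\begin{algorithm}[h]\caption{Support driven reweighted $\ell_1$ minimization with scaled columns}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input} $y=GDx$, $y'=G'x$
\STATE \textbf{Initialize} $T=\emptyset$, $\beta=\eta^2/2000$, an integer $R=R(\eta)$, $b=R\lceil \beta n/(RL)\rceil$
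\FOR{$s=0,b,2b,\dots$ while $s\le k$}
\STATE \emph{Grow:} compute $u=u(T)$ and add to $T$ the $2b$ indices of $T^c$ with the largest $|u_i|$
\FOR{$r=1,\dots,R$}
\STATE \emph{Confirm:} compute $u=u(T)$ and delete the $b/R$ indices of $T$ with the smallest $|u_i|$
\ENDFOR
\ENDFOR
\STATE \textbf{Output} $\hat x=D^{-1}u$, where $u$ minimizes $\|G'D^{-1}u-y'\|_2$ among the computed solutions
\end{algorithmic}
\end{algorithm}

Stage $s$ of Algorithm \ref{alg} starts with $|T|=s$. A confirmation step plays the role of the intersection in SDRL1, since an index keeps weight zero only while it remains large. Growing and pruning are also familiar from greedy methods \cite{NT}. The last line is cross validation, as in \cite{Ward}.

\section{Theoretical results}\label{sec:theory}

Let $n^*(N,k,C)$ be the least $n$ for which there is a random pair $(A,\Delta)$, with $A\in\R^{n\times N}$ and $\Delta:\R^n\to\R^N$ measurable, such that for every $x\in\R^N$ the estimate $\hat x=\Delta(Ax)$ satisfies \eqref{eq:io} with probability at least $1/2$.

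\begin{thm}\label{thm:law}
If $L=\log(N/k)\to\infty$, $C\to\infty$ and $k\ge L^3$, then
$$n^*(N,k,C)=(1+o(1))\,\frac{k}{1-C^{-1/L}}.$$
\end{thm}

The upper bound comes from the following guarantee.

\begin{thm}\label{thm:alg}
For every $\eta\in(0,1)$ there are constants $R$, $L_0$ and $K$ with the following property. Suppose that $L\ge L_0$, $k\ge L^3$ and $(1+\eta)k\le n\le kL$. Then for every $x\in\R^N$, with probability at least $1-\exp(-k^{1/6})$, the output of Algorithm \ref{alg} satisfies
$$\|\hat x-x\|_2\le K\Big(\frac{n}{n-k}\Big)^{(1+\eta)L}\sigma_k(x).$$
The algorithm uses $n+\lceil\sqrt k\rceil$ measurements and solves at most $KkL/n\le KL$ linear programs.
\end{thm}

\begin{cor}\label{cor}
For every $\eta\in(0,1)$ and $Q>1$ there is a constant $K$ such that the following holds whenever $k\ge K$ and $k\le N\le Qk$. For each $x\in\R^N$, at most $(1+\eta)k$ measurements and $K$ weighted $\ell_1$ problems give $\|\hat x-x\|_2\le K\sigma_k(x)$ with probability at least $1-\exp(-k^{1/6})$.
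\end{cor}
\begin{proof}
Apply Theorem \ref{thm:alg} with $\eta/2$ in place of $\eta$, after padding $x$ with zeros to length $\lceil\max(Q,e^{L_0})k\rceil$.
\end{proof}

Thus a $k$-sparse signal with arbitrary amplitudes, equal ones included, is recovered exactly with $k/n$ as close to $1$ as we wish.

Below, $\|\cdot\|$ is the Euclidean norm. The map $\clip_\lambda$ truncates each entry of a vector to $[-\lambda,\lambda]$, and $\soft_\lambda(v)=v-\clip_\lambda(v)$. In Sections \ref{sec:decay}--\ref{sec:iter}, the symbols $o(\cdot)$ and $O(\cdot)$ refer to $L\to\infty$ with $\eta$ and the other named constants fixed. They are uniform in the dimensions and in the signal. Note that $b\ge\beta n/L$ and $b=(1+o(1))\beta n/L$.

\subsection{The scaling creates decay}\label{sec:decay}

Let $H$ index the $k$ largest entries of $x$. Let $z^\circ$ equal $z=Dx$ on $H$ and zero elsewhere. Since $d_i\le1$, we have $\|z-z^\circ\|\le\sigma_k(x)$. Let $a_1\ge\dots\ge a_k$ be the magnitudes of $z$ on $H$, and let $H_j\subseteq H$ index the first $j$ of them. For $j>k$ put $a_j=0$ and $H_j=H$.

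\begin{prop}\label{prop:decay}
Under the assumptions of Theorem \ref{thm:alg}, with probability at least $1-2k\exp(-2k^{1/5})$,
\begin{equation}\label{eq:decay}
a_{j+b}\le e^{-\beta}a_j\quad\text{and}\quad\sum_{i>j}a_i^2\le\Big(b+\frac{n-j}{(2+\eta)L}\Big)a_j^2\qquad\text{for all }1\le j\le k.
\end{equation}
\end{prop}
\begin{proof}
Put $L'=(1+\eta)L$, $\mathcal N(t)=\#\{i\in H:|z_i|>e^t\}$ and $\mu(t)=\E\,\mathcal N(t)$. By \eqref{eq:scale}, the function $n-k\Pb(|z_i|>e^t)$ equals $n(e^t/|x_i|)^{1/L'}$ truncated to $[n-k,n]$. It equals $n$ if $x_i=0$. In both cases its logarithm is $1/L'$-Lipschitz in $t$. Averaging over $i\in H$ preserves this property, so $\log(n-\mu(t))$ is $1/L'$-Lipschitz.

Let $\omega=k^{3/5}$, which is $o(b)$ because $L\le k^{1/3}$. Choose at most $k$ points that cut $\R$ into intervals on which $\mu$ varies by at most $\omega$. Hoeffding's inequality at these points, together with monotonicity, gives $\sup_t|\mathcal N(t)-\mu(t)|\le2\omega$ with the stated probability. The nonzero $a_j$ are almost surely distinct. Hence, if $a_{j+b}>0$,
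$$\log\frac{a_j}{a_{j+b}}\ge L'\log\frac{n-j+1-2\omega}{n-j-b+1+2\omega}\ge L'\,\frac{b-4\omega}{n-j}\ge\theta_j:=\Big(1+\frac\eta2\Big)\frac{bL}{n-j}.$$
The numbers $\theta_j$ are at least $\beta$ and increase with $j$. Summing over blocks of $b$ entries gives
$$\sum_{i>j}a_i^2\le \frac{b\,a_j^2}{1-e^{-2\theta_j}}\le b\,a_j^2\Big(1+\frac1{2\theta_j}\Big).\qedhere$$
\end{proof}

Proposition \ref{prop:decay} says that, once $j$ entries are known, the rest of $z^\circ$ has an effective sparsity just below $(n-j)/(2L)$. This is what (BP) can handle with the $n-j$ measurements that remain.

\subsection{A single weighted problem}

We use Gordon's inequalities \cite{Gordon}, combined with Gaussian concentration. Let $B$ be an $m\times N'$ standard Gaussian matrix, $\cK$ a subset of the unit sphere, and $w(\cK)=\E\sup_{h\in\cK}\langle g,h\rangle$ with $g$ standard Gaussian. Each of the following holds with probability at least $1-e^{-t^2/2}$:
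\begin{gather}
\sup_{h\in\cK}\|Bh\|\le\sqrt m+w(\cK)+t,\label{G1}\\
\inf_{\|v\|=1}\sup_{h\in\cK}\langle v,Bh\rangle\ge w(\cK)-\sqrt m-t,\label{G2}\\
\inf_{h\in\cK}\|Bh\|\ge\sqrt{m-1}-w(\cK)-t.\label{G3}
\end{gather}
It is well known that $\ell_1$ methods behave like soft thresholding in proportional dimensions \cite{BM}. We need a version for strong undersampling that covers every vector and fails with exponentially small probability.

\begin{prop}\label{prop:soft}
Fix $\delta\in(0,1)$ and let $L$ be large in terms of $\delta$. Suppose that $m\ge L$ and $L^{-2}e^L\le N'/m\le Le^L$, and put $\kappa=m/(2L)$. Let $\zeta\in\R^{N'}$ and $\tau>0$ satisfy $\|\clip_\tau(\zeta)\|\le(1-\delta)\tau\sqrt\kappa$. Then, with probability at least $1-3\exp(-10^{-5}\delta^4m)$, the minimizer $u$ of $\|u\|_1$ subject to $Bu=B\zeta$ satisfies
$$\|u-\zeta\|\le\tau\sqrt\kappa\qquad\text{and}\qquad\|u-\soft_\lambda(\zeta)\|\le\delta\tau\sqrt\kappa\quad\text{for some }\lambda\in[0,\tau].$$
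\end{prop}
\begin{proof}
Put $\epsilon=\delta^2/100$ and $W=\{i:|\zeta_i|>\epsilon^2\tau\}$. Let $V$ be the span of $\zeta$ and the coordinate vectors indexed by $W$. Then $\dim V\le\kappa/\epsilon^4+1=o(m)$. We claim that each of the following fails with probability at most $e^{-\epsilon^2m/10}$.
\begin{itemize}
\item[(i)] $\|Bp\|\le(1+\epsilon)\sqrt m\,\|p\|$ for all $p\in V$.
\item[(ii)] Every $r\in\R^m$ equals $Bd$ for some $d$ with $\|d\|_1\le(1+\epsilon)\|r\|/\sqrt{2L}$.
\item[(iii)] If $v\in V$ and $B(v+d)=0$, then $(1-\epsilon)\|v+d\|\le\|d\|_1/\sqrt\kappa+\epsilon\|v\|+\epsilon\|d\|$.
\end{itemize}
Statement (i) follows from \eqref{G1}.

Statement (ii) is the quotient property of \cite{Woj} with its sharp constant. To prove it, let $\cK$ consist of the vectors with $m$ entries $\pm m^{-1/2}$ and all other entries zero. The $m$-th largest of $N'$ standard Gaussian magnitudes is at least $(1-o(1))\sqrt{2L}$ with probability $1-o(1)$, so $w(\cK)\ge(1-o(1))\sqrt{2Lm}$. Then \eqref{G2} with $t=\sqrt m$ gives $\|B^{\mathsf T}v\|_\infty\ge(1-o(1))\sqrt{2L}\,\|v\|$ for all $v$, and (ii) follows by duality.

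For (iii), let $\cK$ be the set of unit vectors $v+d$, with $v\in V$, for which the inequality fails. For these, $\|d\|_1\le(1-\epsilon)\sqrt\kappa$ and $\|v\|,\|d\|\le1/\epsilon$. Splitting $g$ at the level $\sqrt{2L}$ gives
$$w(\cK)\le(1-\epsilon)\sqrt m+\epsilon^{-1}\big(\sqrt{\dim V}+\E\|\soft_{\sqrt{2L}}(g)\|\big)\le(1-\epsilon/2)\sqrt m,$$
because $\E\|\soft_{\sqrt{2L}}(g)\|^2=O(N'e^{-L}L^{-3/2})=o(m)$. By \eqref{G3}, $\cK$ misses the kernel of $B$ with the claimed probability.

Assume (i)--(iii), and put $h=u-\zeta$ and $\lambda=\|h\|/\sqrt\kappa$. If $\lambda\le\epsilon\tau$, both conclusions hold with threshold $0$. Otherwise let $p=\clip_\lambda(\zeta)$ and $\xi=\zeta-p$, so that $p\in V$. By (i), (ii) and the minimality of $u$,
$$\|u\|_1\le\|\xi\|_1+(1+3\epsilon)\sqrt\kappa\,\|p\|.$$
On the other hand, $|p_i|\le\lambda$ for all $i$, $|p_i|\le\epsilon\lambda$ outside $W$, and $\langle p,\xi\rangle=\lambda\|\xi\|_1$. Therefore
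$$\|u\|_1\ge\frac{\langle p,u\rangle}{\lambda}+(1-\epsilon)\|u_{W^c}\|_1=\|\xi\|_1+\frac{\langle p,p+h\rangle}{\lambda}+(1-\epsilon)\|u_{W^c}\|_1.$$
Apply (iii) to $d=u_{W^c}$ and $v=u_W-\zeta$. Both have norm at most $\|h\|+\|p\|$, since $\zeta=p$ outside $W$. This gives $\|u_{W^c}\|_1\ge\sqrt\kappa\,((1-3\epsilon)\|h\|-2\epsilon\|p\|)$. Combine the three inequalities, multiply by $2\lambda$ and use $\lambda\sqrt\kappa=\|h\|$. The result is
$$\|p+h\|^2+(\|p\|-\|h\|)^2\le10\epsilon\,\|h\|\,(\|h\|+\|p\|).$$
This forces $\|p\|\le2\|h\|$, so the right side is less than $\delta^2\|h\|^2$. In particular $\|\clip_\lambda(\zeta)\|>(1-\delta)\lambda\sqrt\kappa$. Since $\|\clip_\lambda(\zeta)\|/\lambda$ is nonincreasing in $\lambda$, the hypothesis gives $\lambda<\tau$. Hence $\|h\|\le\tau\sqrt\kappa$ and $\|u-\xi\|=\|p+h\|\le\delta\tau\sqrt\kappa$.
\end{proof}

On the support estimate itself, the error has an exact distribution.

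\begin{prop}\label{prop:onT}
Fix $z$ and $T$ with $m=n-|T|>0$, and put $h=u(T)-z$. Then $u(T)_{T^c}$ is the solution of (BP) for the signal $z_{T^c}$ and an $m\times(N-|T|)$ standard Gaussian matrix. Moreover, for $E\subseteq T$, $\rho\ge\sqrt{|E|}$ and $c\in(0,1)$,
$$\Pb\Big(\|h_E\|>\frac{(1+c)\rho}{\sqrt m}\,\|h_{T^c}\|\Big)\le e^{-(\rho-\sqrt{|E|})^2/2}+e^{-c^2m/8}.$$
\end{prop}
\begin{proof}
Let the columns of $P_1$ and $P_2$ be orthonormal bases of the range of $G_T$ and of its orthogonal complement. The matrices $P_1^{\mathsf T}G_{T^c}$ and $B=P_2^{\mathsf T}G_{T^c}$ are standard Gaussian, and they are independent of each other and of $G_T$. Eliminating $u_T$ from (w-BP) leaves the constraint $Bu_{T^c}=Bz_{T^c}$. This proves the first claim and shows that $h_{T^c}$ is a function of $B$.

Next, $G_Th_T=-P_1P_1^{\mathsf T}G_{T^c}h_{T^c}$. Given $G_T$ and $B$, the vector $h_T$ is therefore centered Gaussian with covariance $\|h_{T^c}\|^2(G_T^{\mathsf T}G_T)^{-1}$. Averaging over the Wishart matrix $G_T^{\mathsf T}G_T$ gives a multivariate $t$ law: given $B$, the vector $h_T$ is distributed as $\|h_{T^c}\|\,g/\chi$. Here $g\in\R^T$ is standard Gaussian and $\chi^2$ is an independent chi-square variable with $m+1$ degrees of freedom. Gaussian concentration for $\|g_E\|$ and for $\chi$, whose mean is at least $\sqrt m$, finishes the proof.
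\end{proof}

\subsection{The accuracy of the support estimates}\label{sec:iter}

The estimates $T$ depend on $G$, so we take a union bound over all sufficiently accurate sets. Each wrong index costs a factor of about $e^L$ in this bound, and a growth step may multiply the number of wrong indices. The confirmation steps bring this number back down.

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Condition on a $D$ for which \eqref{eq:decay} holds, and fix any $\sigma>\sigma_k(x)$. Put
$$c=\frac\beta5,\qquad M=4+\Big\lceil\frac{\log(1/c)}\beta\Big\rceil,\qquad\psi=\frac{c^2}{50R},\qquad\nu=(1-c)^{2R},\qquad\phi=\frac{4\nu}{c^4}.$$
We take $R$ large in terms of $\eta$, and then $L_0$ large. As $R$ grows, $\psi$ decays like $1/R$ while $\nu$ and $\phi$ decay exponentially. In particular $\nu\le\phi\le\psi$. For stage $s$ define
\begin{gather*}
\tau=\tau_s=\max\Big\{e^{-\beta}a_{s+3b},\ \frac{\sigma}{\sqrt{\nu b}}\Big\},\qquad f(T)=|T\setminus H_{s+Mb}|,\\
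\cT_s(\vartheta)=\{T:\ s\le|T|\le s+2b,\ \ |T\setminus H_{s+3b}|\le\vartheta b\}.
\end{gather*}
By \eqref{eq:decay},
\begin{equation}\label{eq:levels}
a_{s+4b}\le\tau,\qquad a_{s+Mb}\le c\tau,\qquad\|z-z^\circ\|\le\tau\sqrt{\nu b}.
\end{equation}
For a given $T$ we write $m=n-|T|$, $\kappa=m/(2L)$, $u=u(T)$ and $h=u-z$.

\medskip\noindent\emph{Step 1: uniform estimates.}
Let $T\in\cT_s(\psi)$. Then $m=(1-o(1))(n-s)\ge\eta n/3$, and so $2\beta\le b/\kappa\le12\beta/\eta$. At most $5b$ indices of $H_{s+4b}$ lie outside $T$. By \eqref{eq:decay} and \eqref{eq:levels},
$$\|\clip_\tau(z_{T^c})\|^2\le\Big(7b+\frac{n-s}{(2+\eta)L}\Big)\tau^2\le\Big(1-\frac\eta4\Big)\kappa\tau^2.$$
The dimensions $m$ and $N'=N-|T|$ satisfy the conditions of Proposition \ref{prop:soft}. That proposition therefore applies to $z_{T^c}$ for every fixed $\delta\le\eta/8$.

We now count sets. A set $T\in\cT_s(\psi)$ is determined by the symmetric difference of $T\cap H_{s+Mb}$ and $H_{s+3b}$, which consists of at most $5b$ elements of $H$, and by $f(T)\le\psi b$ further indices. Since $n/b=O(L)$ and $N=ke^L$, the number of pairs $(T,E)$ with $f(T)=f$, $E\subseteq T$ and $|E|\le b$ is at most
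\begin{equation}\label{eq:count}
\exp\big(fL+O(b\log L)\big).
\end{equation}
In particular $|\cT_s(\vartheta)|\le e^{2\vartheta\beta n}$ for $\vartheta\in\{\phi,\psi\}$.

We claim that, with probability at least $1-e^{-c'n}$ for some $c'=c'(\eta)>0$, the following hold at every stage.
\begin{itemize}
\item[(a)] For all $T\in\cT_s(\psi)$: $\ \|h_{T^c}\|\le\tau\sqrt\kappa$ and $\|h_T\|\le4\sqrt{n/m}\,\tau\sqrt\kappa$.
\item[(b)] For all $T\in\cT_s(\phi)$: $\ \|u_{T^c}-\soft_\lambda(z_{T^c})\|\le\tau\sqrt\kappa/R$ for some $\lambda\in[0,\tau]$.
\item[(c)] For all $T\in\cT_s(\psi)$ and $E\subseteq T$ with $|E|\le b$: $\ \|h_E\|\le(1+c)\tau\sqrt{f(T)+\nu b}$.
\end{itemize}
For (a), use Proposition \ref{prop:soft} with $\delta=\eta/8$, and Proposition \ref{prop:onT} with $E=T$ and $\rho=2\sqrt n$. The failure probability for one set is exponentially small in $n$, at a rate that does not depend on $R$. This rate exceeds $4\psi\beta$ when $R$ is large.

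For (b), take $\delta=1/R$. The rate is now at least $10^{-5}\eta/(3R^4)$, which exceeds $4\phi\beta$ when $R$ is large.

For (c), use (a) and Proposition \ref{prop:onT} with $\rho^2=2L(f(T)+\nu b)$. The first term of the bound is at most $\exp(-f(T)L-\nu bL+O(b\sqrt L))$. By \eqref{eq:count}, its sum over all pairs $(T,E)$ is at most $e^{-\nu\beta n/2}$. The second term is handled as in (a). There are only $O(L)$ stages, so the claim follows. The next three steps are deterministic.

Call stage $s$ \emph{active} if $e^{-\beta}a_{s+3b}>\sigma/\sqrt{\nu b}$. In an active stage, $s+3b\le k$ and
\begin{equation}\label{eq:active}
a_{s+3b}=e^\beta\tau\ge(1+5c)\tau.
\end{equation}
We show that an active stage that starts with $T\in\cT_s(\phi)$ ends with $T\in\cT_{s+b}(\phi)$.

\medskip\noindent\emph{Step 2: growth.}
By (b), \eqref{eq:levels} and $\kappa\le b/(2\beta)$,
$$\|u_{T^c}-\soft_\lambda(z^\circ_{T^c})\|^2\le\Big(\frac1{\beta R^2}+2\nu\Big)b\tau^2.$$
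Suppose that $j$ of the $2b$ added indices lie outside $H_{s+3b}$. Since $|H_{s+2b}\setminus T|\ge2b$, at least $j$ indices of $H_{s+2b}\setminus T$ were not added. Pair them with the $j$ wrong ones. In each pair, the magnitudes of $\soft_\lambda(z^\circ)$ differ by at least $a_{s+2b}-a_{s+3b}\ge\beta\tau$, while $u$ ranks the two indices in the opposite order. Each pair thus contributes at least $\beta^2\tau^2/2$ to the left side. For large $R$ this gives $j\le(\psi-\phi)b$, so the enlarged set belongs to $\cT_s(\psi)$. Its subsets of size at least $s$ belong to $\cT_s(\psi)$ as well.

\medskip\noindent\emph{Step 3: confirmation.}
Let $T\in\cT_s(\psi)$ be the input of a confirmation step and $T'$ its output. Put
$$e(T)=(1+c)\sqrt{f(T)}+3\sqrt{\nu b}\le5\sqrt{\psi b}.$$
By (c) and \eqref{eq:levels}, $\|(u-z^\circ)_E\|\le\tau e(T)$ whenever $E\subseteq T$ and $|E|\le b$. Since $e(T)^2/c^2\le b/(2R)<b$, it follows that
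\begin{equation}\label{eq:cheb}
\#\{i\in T:|u_i-z^\circ_i|\ge\theta\tau\}\le e(T)^2/\theta^2\qquad\text{for all }\theta\ge c.
\end{equation}
By \eqref{eq:active}, an index of $T$ with $|u_i|\le(1+4c)\tau$ either lies outside $H_{s+3b}$ or has $|u_i-z_i^\circ|\ge c\tau$. There are at most $\psi b+b/(2R)\le b/R$ such indices, so all of them are deleted. Every $i\in T'$ therefore has $|u_i|>(1+4c)\tau$. Now \eqref{eq:levels} and \eqref{eq:cheb} give
$$\sqrt{f(T')}\le\frac{e(T)}{1+3c}\le(1-c)\sqrt{f(T)}+3\sqrt{\nu b},\qquad|T'\setminus H_{s+4b}|\le\frac{e(T)^2}{16c^2}.$$
Iterating the first inequality shows that the input of the last confirmation step satisfies
$$\sqrt{f(T)}\le(1-c)^{R-1}\sqrt b+3\sqrt{\nu b}/c\le4\sqrt{\nu b}/c,$$
and hence $e(T)\le8\sqrt{\nu b}/c$. By the second inequality, its output has at most $4\nu b/c^4=\phi b$ indices outside $H_{s+4b}$. The output has size $s+b$, so it lies in $\cT_{s+b}(\phi)$.

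\medskip\noindent\emph{Step 4: conclusion.}
The empty set lies in $\cT_0(\phi)$, and the last stage is not active. The first inactive stage therefore starts with $T\in\cT_s(\phi)$ and has $\tau\sqrt\kappa\le\sigma/\sqrt{2\nu\beta}$. By (a), the first solution computed in that stage satisfies $\|u-z\|\le K_1\sigma$, with $K_1$ depending only on $\eta$. By \eqref{eq:scale},
$$\|D^{-1}u-x\|\le K_1\Big(\frac n{n-k}\Big)^{(1+\eta)L}\sigma.$$
The algorithm computes at most $(R+1)(k/b+1)=O(kL/n)$ solutions, and they are independent of $G'$. Except with probability exponentially small in $\sqrt k$, the matrix $\lceil\sqrt k\rceil^{-1/2}G'$ changes the norm of each vector $D^{-1}u-x$ by a factor in $[1/2,3/2]$. The final selection then loses at most a factor $3$. The failure probabilities add up to less than $\exp(-k^{1/6})$. Neither this bound nor the algorithm depends on $\sigma$, so we may let $\sigma\downarrow\sigma_k(x)$.
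\end{proof}

\subsection{No matrix and no decoder can do better}\label{sec:lower}

As in \cite{PW}, we view the measurements as a Gaussian channel that has to carry the support. The new point is that information about the support cannot arrive alone. Whatever the matrix, each index that is revealed brings an unknown amplitude with it, and that amplitude occupies one dimension of the channel at all finer scales.

Let $q=\lfloor N/k\rfloor$ and split $\{1,\dots,kq\}$ into $k$ groups of size $q$. Let $S$ contain one uniformly chosen index from each group. Let $x^\circ$ have independent standard normal entries on $S$ and zeros elsewhere. Fix $A\in\R^{n\times kq}$ with $AA^{\mathsf T}=qI$, so that $\E\|Ax^\circ\|^2=n$. With $g,g'\in\R^n$ independent and standard Gaussian, put
$$Y_t=e^tAx^\circ+g,\qquad J(t)=I(S;Y_t).$$
We write $\mathsf H$ for Shannon entropy.

\begin{prop}\label{prop:info}
For every such $A$, $L\ge1$ and $t\ge0$,
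$$J(t)\le nL\big(1-e^{-(t+1)/L}\big)+3k\sqrt L.$$
\end{prop}
\begin{proof}
Let $\mu_1,\dots,\mu_k$ be the eigenvalues of $e^{2t}A_S^{\mathsf T}A_S$, and put $r(t)=\E\sum_i\mu_i/(1+\mu_i)$. By the chain rule,
\begin{equation}\label{eq:chain}
J(t)=I(Ax^\circ;Y_t)-\tfrac12\,\E\log\det(I+e^{2t}A_S^{\mathsf T}A_S).
\end{equation}
By the I-MMSE formula \cite{GSV}, the derivative of the first term is $e^{2t}$ times the minimum mean square error of estimating $Ax^\circ$ from $Y_t$. The estimator $e^{-t}Y_t$ shows that this derivative is at most $n$. Hence
\begin{equation}\label{eq:ode}
J'(t)\le n-r(t).
\end{equation}
We claim that
\begin{equation}\label{eq:rank}
J(t)\le L\,r(t)+3k\sqrt L.
\end{equation}

Let $v_j$ be the $j$-th column of $e^tA$, and put $\Sigma_F=I+\sum_{j\in F}v_jv_j^{\mathsf T}$. Given $S$, the vector $Y_t$ has law $\mathcal N(0,\Sigma_S)$. Put $\theta=L^{-1/2}$. Given $S$, and independently of $Y_t$, draw a subset $F\subseteq S$ with probability proportional to $\theta^{|F|}\det\Sigma_F$. This is a form of regularized volume sampling \cite{DW}. Since $\det\Sigma_F$ is a principal minor of $I+e^{2t}A_S^{\mathsf T}A_S$, the normalizing constant is $\prod_i(1+\theta(1+\mu_i))$. Differentiating it in $\theta$ gives
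$$\E|F|=\E\sum_i\frac{\theta(1+\mu_i)}{1+\theta(1+\mu_i)}\le\theta k+r(t).$$
Also, $1+v_j^{\mathsf T}\Sigma_F^{-1}v_j=\det\Sigma_{F\cup\{j\}}/\det\Sigma_F$ for $j\notin F$. Summing over $F$ and reindexing by $F\cup\{j\}$ gives
$$\E\sum_{j\in S\setminus F}\big(1+v_j^{\mathsf T}\Sigma_F^{-1}v_j\big)=\frac{\E|F|}\theta\le\frac k\theta.$$
Since $\det\Sigma_F\le\det\Sigma_S$, the formula for the relative entropy of two Gaussians yields
$$I(S;Y_t\mid F)\le\E\,\mathrm{KL}\big(\mathcal N(0,\Sigma_S)\,\|\,\mathcal N(0,\Sigma_F)\big)\le\frac12\,\E\sum_{j\in S\setminus F}v_j^{\mathsf T}\Sigma_F^{-1}v_j\le\frac k{2\theta}.$$
The set $F$ is specified by the groups that it meets and by one index in each of them. Hence $\mathsf H(F)\le k\log2+L\,\E|F|$. Now $J(t)\le\mathsf H(F)+I(S;Y_t\mid F)$ proves \eqref{eq:rank}.

Put $\Phi=nL+3k\sqrt L-J$. By \eqref{eq:ode} and \eqref{eq:rank}, $\Phi'\ge-\Phi/L$. The capacity bound $J(0)\le\frac n2\log2$ gives $\Phi(0)\ge nLe^{-1/L}$. Thus $\Phi(t)\ge nLe^{-(t+1)/L}$, which is the assertion.
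\end{proof}

A direct use of Fano's inequality would lose a constant factor, because the decoder may fail half of the time. We avoid the loss by the blowing-up method \cite{AGK}. Let $\dist(S,S')$ count the groups in which two supports differ.

\begin{prop}\label{prop:fano}
Fix $\alpha>0$. Let $L\to\infty$, $k\ge L^3$ and $0\le t\le2L\log L$. If some map $\hat S$ satisfies $\Pb\big(\dist(\hat S(Y_t+g'),S)\le\alpha k\big)\ge0.4$, then $J(t)\ge(1-\alpha-o(1))kL$.
\end{prop}
\begin{proof}
Put $p(y,S)=\Pb_{g'}\big(\dist(\hat S(y+g'),S)\le\alpha k\big)$. The Cauchy--Schwarz inequality, applied to the Gaussian likelihood ratio, gives
\begin{equation}\label{eq:shift}
p(y,S)\ge p(y+v,S)^2\,e^{-\|v\|^2}.
\end{equation}
Call a value of $x^\circ$ \emph{good} if $\|x^\circ\|_\infty\le k$ and $\Pb_g\big(p(e^tAx^\circ+g,S)\ge0.1\big)\ge0.1$. By hypothesis, $x^\circ$ is good with probability at least $0.2-o(1)$.

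The $k$ groups are independent. By the bounded differences inequality, with probability $1-o(1)$ we have $\|x^\circ\|_\infty\le k$ and $x^\circ$ differs in at most $k^{2/3}$ groups from a good vector $\tilde x$. Choose $\tilde x$ as a function of $x^\circ$, and let $\tilde S$ be its support. Let $Z$ be $\tilde x-x^\circ$ with its entries rounded to multiples of $(k\sqrt q\,e^t)^{-1}$, and put $Z=0$ on the exceptional event. Then
$$\mathsf H(Z)=O\big(k^{2/3}(\log k+L+t)\big)=o(kL),$$
and $\|e^tA(\tilde x-x^\circ-Z)\|\le1$ outside the exceptional event.

By Gaussian concentration, with probability $1-o(1)$ the vector $g$ lies within distance $k^{1/4}$ of a point $\tilde g$ with $p(e^tA\tilde x+\tilde g,\tilde S)\ge0.1$. Then \eqref{eq:shift} gives $p(Y_t+e^tAZ,\tilde S)\ge e^{-2\sqrt k}$. So, with probability $1-o(1)$, the true support belongs to the list
$$\Big\{S':\ \Pb_{g'}\big(\dist(\hat S(Y_t+e^tAZ+g'),S')\le\alpha k+k^{2/3}\big)\ge e^{-2\sqrt k}\Big\}.$$
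This list is a function of $(Y_t,Z)$. Summing the probabilities over $S'$ shows that it has at most $e^{2\sqrt k}2^kq^{\alpha k+k^{2/3}}$ members. By Fano's inequality for lists,
$$\mathsf H(S\mid Y_t)\le\mathsf H(Z)+\mathsf H(S\mid Y_t,Z)\le(\alpha+o(1))kL.$$
Since $\mathsf H(S)=k\log q=(1-o(1))kL$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Write $n_0=k/(1-C^{-1/L})$.

\emph{Upper bound.} Fix $\eta\in(0,1)$ and let $n=\lceil(1+2\eta)n_0\rceil$. Since $k\le n_0\le k(1+L/\log C)$, Theorem \ref{thm:alg} eventually applies. By the concavity of $a\mapsto1-e^{-a}$, we have $k/n\le1-C^{-1/((1+2\eta)L)}$. The approximation factor in Theorem \ref{thm:alg} is therefore at most $KC^{(1+\eta)/(1+2\eta)}$, which is at most $C$ for large $C$. Thus $n^*\le(1+2\eta+o(1))n_0$, and $\eta$ is arbitrary.

\emph{Lower bound.} Consider a scheme with $n$ measurements. It must recover each $k$-sparse signal exactly with probability at least $1/2$. If $n<k$, a Gaussian vector on a fixed set of $k$ coordinates has an atomless law given its measurements, so it is recovered with probability $0$. Hence $n\ge k$. This settles the case $\log C>L\log L$, where $n_0=(1+o(1))k$.

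Suppose now that $\log C\le L\log L$, and fix $\alpha\in(0,1)$. Take $x=x^\circ+w$ on the first $kq$ coordinates and zero on the others. Here $w$ has independent centered normal entries with standard deviation $\alpha^2/(2C\sqrt q)$. By averaging, some fixed pair $(A,\Delta)$ satisfies \eqref{eq:io} with probability at least $1/2$ over $x$. Discard the unused columns of $A$. A change of basis in its row space, which does not increase $n$, lets us assume that $AA^{\mathsf T}=qI$. With $e^t=2\sqrt2\,C/\alpha^2$, the pair $(S,e^tAx)$ then has the law of $(S,Y_t+g')$.

With probability $1-o(1)$, we have $\sigma_k(x)\le\|w\|\le\alpha^2\sqrt k/C$, and at most $\alpha k$ entries of $x^\circ$ on $S$ have magnitude below $\alpha$. On this event \eqref{eq:io} implies $\|\hat x-x^\circ\|^2\le4\alpha^4k$. Let $\hat S$ pick the entry of $\hat x$ of largest magnitude in each group. A wrong choice in a group whose true entry has magnitude at least $\alpha$ contributes at least $\alpha^2/2$ to the squared error. Therefore $\dist(\hat S,S)\le9\alpha k$ with probability at least $1/2-o(1)$.

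Propositions \ref{prop:info} and \ref{prop:fano} now give
$$(1-9\alpha-o(1))\,k\le n\big(1-e^{-(t+1)/L}\big)\le(1+o(1))\,n\,\big(1-C^{-1/L}\big).$$
The last step uses $t+1=(1+o(1))\log C$ and concavity. Letting $\alpha\to0$ completes the proof.
\end{proof}

\begin{rem}\label{rem:gauss}
The scaling cannot be dropped. In the regime of Theorem \ref{thm:law}, a standard Gaussian matrix $G$ needs $n\ge(1-o(1))\,k\,(1+L/\log C)$ rows, whatever the decoder.

To see this, we may assume that $k\le n\le kq$ and $\log C\le L\log L$. Restrict $G$ to its first $kq$ columns. The determinant of $G_S^{\mathsf T}G_S$ is a product of chi-square variables with $n,\dots,n-k+1$ degrees of freedom, so $\E(k\log k-\log\det G_S^{\mathsf T}G_S)_+=O(k)$. By Markov's inequality, we can fix a realization of the scheme that succeeds with probability at least $0.45$ and has $\|G\|\le3\sqrt{kq}$ and $\E_S\log\det G_S^{\mathsf T}G_S\ge k\log k-O(k)$. For $A=\sqrt q\,(GG^{\mathsf T})^{-1/2}G$, equation \eqref{eq:chain} and the capacity bound give $J(t)\le(n-k)t+O(n)$. Use this in place of Proposition \ref{prop:info} in the proof above.
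\end{rem}

\section{Numerical comparison}\label{sec:num}

The table evaluates the limiting number of measurements per nonzero entry, $n/k$, when $C=(N/k)^\gamma$. Its entries are values of the formulas above, not simulations.

\begin{center}
\begin{tabular}{lccccc}
\hline
 & $n/k$ & $\gamma=\frac12$ & $\gamma=1$ & $\gamma=2$ & $\gamma=3$\\
\hline
Lower bound from dimension and capacity & $\max(1,1/\gamma)$ & 2 & 1 & 1 & 1\\
Optimum, attained by Algorithm \ref{alg} & $1/(1-e^{-\gamma})$ & 2.541 & 1.582 & 1.157 & 1.052\\
Lower bound for unscaled Gaussian matrices & $1+1/\gamma$ & 3 & 2 & 1.5 & 1.333\\
\hline
\end{tabular}
\end{center}

At the optimum, the excess over $k$ measurements decays exponentially in $\gamma$. For every $\gamma$, reweighting with scaled columns needs fewer measurements than exhaustive search with an unscaled Gaussian matrix.

The results have several limitations. The guarantee holds for each signal with high probability, not for all signals at once. It requires the freedom to choose the column norms, and it concerns Algorithm \ref{alg} rather than SDRL1 with the empirical parameters of \cite{MY}. The constants $R$, $K$ and $L_0$ given by our proof are very large. Finally, for bounded $C$ we do not determine the leading constant of $n^*$.

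\end{document}
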